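# A short proof of the sharp two-level convergence identity

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short proof of the identity of Falgout, Vassilevski and Zikatanov for the convergence factor of two-level and two-grid methods. The assumptions are those of the original theorem: the matrix is symmetric positive definite, the smoother converges on its own space, the coarse problem is solved exactly, and the smoothing and coarse spaces together span the whole space. The identity involves a constrained minimum, which the earlier proofs known to us evaluate by inverting an operator. We never evaluate it. Instead we bound the constant in the identity in terms of itself, using only the triangle and Cauchy–Schwarz inequalities. The same argument yields the Xu–Zikatanov identity in finite dimensions.

KEY WORDS: two-grid methods, two-level methods, sharp convergence estimates, subspace corrections

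## 1. Introduction

The purpose of this note is to simplify the proof of the main theorem of Falgout, Vassilevski and Zikatanov [7, Theorem 4.1]. For a symmetric positive definite problem with a convergent smoother and an exact coarse solver, that theorem writes the two-level convergence factor as $1-1/K$, where $K$ is an explicit sup–inf. Its two-grid case is a standard tool in algebraic multigrid; see [9, 11, 13].

We prove the theorem in full as Theorem 4.1, for decompositions that need not be direct and smoothers that need not be symmetric. The hierarchical basis and two-grid formulas follow in Corollaries 4.1 and 4.2.

The proof in [7] rests on a saddle-point lemma, which expresses the inner infimum through the inverse of an operator on the complement of the coarse space. In the two-grid case, Xu and Zikatanov [13, Section 5] write this inverse down explicitly; see also Zikatanov [15]. For smoothers acting on a subspace, X. Xu [14] has a short proof of an eigenvalue formula for the convergence factor. To turn that formula into the sup–inf for a sum that is not direct, one must still evaluate the infimum, for instance by the auxiliary space lemma [5, 10].

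Our observation is that the infimum need not be evaluated. Let $\varrho$ be the convergence factor and $\kappa$ the sup–inf. One smoothing step represents a given vector up to a remainder. The remainder can be represented too, at a cost controlled by $\kappa$ itself. This gives $\kappa\le 1+\kappa\varrho$, which is the sharpness half of the theorem. The reverse inequality is the familiar Cauchy–Schwarz estimate for a stable decomposition.

Section 2 fixes the notation. Section 3 proves the two inequalities, and Section 4 reads off the theorem. Section 5 compares the argument with earlier ones and credits its ingredients. Section 6 applies it to products of several subspace corrections.

## 2. Preliminaries

Let $A$ be a symmetric positive definite (s.p.d.) $n\times n$ matrix. We equip $V=\mathbb R^n$ with the inner product $(\mathbf u,\mathbf v)_A=\mathbf v^TA\mathbf u$ and the norm $\|\cdot\|_A$. Similar notation is used for other s.p.d. matrices.

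### 2.1. The smoother

Let $J$ be an $n\times m$ matrix and $M$ an $m\times m$ matrix such that

$$
M+M^T-J^TAJ\quad\text{is s.p.d.}\tag{2.1}
$$

The two-grid method has $J=I$. The hierarchical basis method has $J=S$, a matrix whose columns span a complement of the coarse space. Our $M$ is denoted by $\mathcal M$ in [7, Section 4].

By (2.1), $M+M^T$ is s.p.d., so $M$ is invertible. Define

$$
T=I-JM^{-1}J^TA,\qquad \widetilde M=M^T(M+M^T-J^TAJ)^{-1}M .
$$

The matrix $\widetilde M$ is s.p.d., and we equip $U=\mathbb R^m$ with the $\widetilde M$-inner product. In the inner products of $V$ and $U$, the adjoints of $T:V\to V$ and $J:U\to V$ are

$$
T^*=I-JM^{-T}J^TA,\qquad J^*=\widetilde M^{-1}J^TA .
$$

Multiplying out gives $TT^*=I-JM^{-1}(M+M^T-J^TAJ)M^{-T}J^TA$, that is,

$$
TT^*+JJ^*=I.\tag{2.2}
$$

### 2.2. The two-level preconditioner

Let $P$ be an $n\times n_c$ interpolation matrix of rank $n_c<n$, and put

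$$
\pi_A=P(P^TAP)^{-1}P^TA,\qquad Q=I-\pi_A .
$$

Then $Q$ is a nonzero $A$-orthogonal projection with null space $\operatorname{Range}(P)$. Pre-smoothing with $M$, exact coarse correction and post-smoothing with $M^T$ have the error transfer operator

$$
E=T^*QT.\tag{2.3}
$$

The preconditioner $B$ is defined by $I-B^{-1}A=E$. Its existence will be part of the theorem.

## 3. A complementarity lemma

The lemma holds in arbitrary inner products, so we omit the subscripts on norms.

**Lemma 3.1.** *Let $V$ and $U$ be finite-dimensional real inner product spaces, and let the linear maps $T:V\to V$ and $J:U\to V$ satisfy $TT^*+JJ^*=I$. Let $Q$ be the orthogonal projection onto a nonzero subspace $W$ of $V$, and assume that $QJ$ maps $U$ onto $W$. Put*

$$
\varrho=\max_{\|\mathbf e\|=1}\|QT\mathbf e\|^2,\qquad
\kappa=\sup_{\mathbf v\in W,\ \|\mathbf v\|=1}\ \ \min_{\mathbf w:\ QJ\mathbf w=\mathbf v}\|\mathbf w\|^2 .
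$$

*Then $0<\kappa<\infty$ and $\varrho+1/\kappa=1$.*

*Proof.* We have $\kappa>0$ because $W\ne\{0\}$, and $\kappa<\infty$ because $QJ$ has a linear right inverse on $W$. For a unit vector $\mathbf v\in W$, the hypothesis $TT^*+JJ^*=I$ gives

$$
\mathbf v=QJ(J^*\mathbf v)+QT(T^*\mathbf v),\qquad \|J^*\mathbf v\|^2+\|T^*\mathbf v\|^2=1.\tag{3.1}
$$

*Step 1: $\varrho+1/\kappa\ge1$.* The remainder $QT(T^*\mathbf v)$ lies in $W$ and has norm at most $\sqrt\varrho\,\|T^*\mathbf v\|$. By the definition of $\kappa$, it equals $QJ\mathbf z$ for some $\mathbf z$ with $\|\mathbf z\|\le\sqrt{\kappa\varrho}\,\|T^*\mathbf v\|$. Hence $\mathbf v=QJ(J^*\mathbf v+\mathbf z)$, and by (3.1) and the Cauchy–Schwarz inequality in $\mathbb R^2$,

$$
\|J^*\mathbf v+\mathbf z\|\le\|J^*\mathbf v\|+\sqrt{\kappa\varrho}\,\|T^*\mathbf v\|\le\sqrt{1+\kappa\varrho}.
$$

Since $\mathbf v$ was arbitrary, $\kappa\le1+\kappa\varrho$. Now divide by $\kappa$.

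*Step 2: $\varrho+1/\kappa\le1$.* Choose unit vectors $\mathbf e\in V$ and $\mathbf v\in W$ with $QT\mathbf e=\sqrt\varrho\,\mathbf v$. Then choose $\mathbf w$ with $QJ\mathbf w=\mathbf v$ and $\|\mathbf w\|\le\sqrt\kappa$. Since $Q\mathbf v=\mathbf v$,

$$
\sqrt\varrho=(\mathbf v,T\mathbf e)\le\|T^*\mathbf v\|,\qquad 1=(\mathbf v,J\mathbf w)\le\sqrt\kappa\,\|J^*\mathbf v\| .
$$

Therefore $\varrho+1/\kappa\le\|T^*\mathbf v\|^2+\|J^*\mathbf v\|^2=1$. □

## 4. The sharp spectral equivalence result

**Theorem 4.1** ([7, Theorem 4.1]). *Let $A$ be s.p.d., let $J$ and $M$ satisfy (2.1), and let $P$ have full column rank $n_c<n$. Assume that $V=\operatorname{Range}(J)+\operatorname{Range}(P)$, where the sum need not be direct. Then the preconditioner $B$ of Section 2.2, with exact coarse solver, exists and is s.p.d. The best constant $K$ in*

$$
\mathbf v^TA\mathbf v\le\mathbf v^TB\mathbf v\le K\,\mathbf v^TA\mathbf v\qquad(\mathbf v\in V)\tag{4.1}
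$$

*is*

$$
K=\sup_{0\ne\mathbf v\in\operatorname{Range}(I-\pi_A)}\ \ \inf_{\mathbf w:\ \mathbf v=(I-\pi_A)J\mathbf w}\ \frac{\mathbf w^T\widetilde M\mathbf w}{\mathbf v^TA\mathbf v},\tag{4.2}
$$

*and $\|E\|_A=1-1/K$.*

*Proof.* Since $QP=0$, the assumption on the ranges gives $\operatorname{Range}(QJ)=\operatorname{Range}(Q)$. By (2.2), Lemma 3.1 applies, and its $\kappa$ is the right-hand side of (4.2).

By (2.3), $E$ is $A$-self-adjoint and $(E\mathbf e,\mathbf e)_A=\|QT\mathbf e\|_A^2$. Its eigenvalues are thus nonnegative, and the largest is $\|E\|_A=\varrho=1-1/\kappa<1$. So $B=A(I-E)^{-1}$ exists and is symmetric. The eigenvalues of $A^{-1}B=(I-E)^{-1}$ are at least $1$, and the largest is $\kappa$. This is (4.1) with best constant $K=\kappa$. □

### 4.1. The hierarchical basis preconditioner

**Corollary 4.1** ([7, Corollary 4.1]). *In Theorem 4.1, let $J=S$ with $[S,\ P]$ square and invertible. Then*

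$$
K=\sup_{\mathbf w\ne0}\frac{\mathbf w^T\widetilde M\mathbf w}{\|(I-\pi_A)S\mathbf w\|_A^2}.
$$

*Proof.* If $QS\mathbf w=0$, then $S\mathbf w\in\operatorname{Range}(P)$, so $\mathbf w=0$. Thus each $\mathbf v$ in (4.2) has exactly one admissible $\mathbf w$. □

### 4.2. The two-grid preconditioner

Let $J=I$, and let $\pi_{\widetilde M}=P(P^T\widetilde MP)^{-1}P^T\widetilde M$ be the $\widetilde M$-orthogonal projection onto $\operatorname{Range}(P)$.

**Corollary 4.2** ([7, Theorem 4.3]). *In Theorem 4.1, let $J=I$. Then*

$$
K=\sup_{\mathbf v\notin\operatorname{Range}(P)}\frac{\|(I-\pi_{\widetilde M})\mathbf v\|_{\widetilde M}^2}{\|(I-\pi_A)\mathbf v\|_A^2}
=\sup_{\mathbf v\ne0}\frac{\|(I-\pi_{\widetilde M})\mathbf v\|_{\widetilde M}^2}{\|\mathbf v\|_A^2}.
$$

*Proof.* The admissible vectors $\mathbf w$ in (4.2) form the coset $\mathbf v+\operatorname{Range}(P)$. The least value of $\mathbf w^T\widetilde M\mathbf w$ on it is $\|(I-\pi_{\widetilde M})\mathbf v\|_{\widetilde M}^2$. For any $\mathbf v\in V$, this quantity is unchanged when $\mathbf v$ is replaced by $Q\mathbf v$, which gives the first formula. The second follows because $\|Q\mathbf v\|_A\le\|\mathbf v\|_A$, with equality on $\operatorname{Range}(Q)$. □

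## 5. Relation to earlier proofs

In the notation of Lemma 3.1, let $Z$ be the restriction of $QJJ^*$ to $W$. The shortest route to the lemma that we can assemble from the literature has three stages.

1. Interchange the factors of $E$ to obtain $\varrho=1-\lambda_{\min}(Z)$. This is done with norms of transposes in [7], and with spectra of products and a block triangular form in [14].
2. Prove that $Z$ is invertible and that $(Z^{-1}\mathbf v,\mathbf v)=\min\{\|\mathbf w\|^2:\ QJ\mathbf w=\mathbf v\}$, by finding the minimizer and verifying its optimality. This is the role of the saddle-point lemma [7, Lemma 3.1], of the auxiliary space lemma [10, Lemma 3.1], and, for $J=I$, of the explicit inverse in [13].
3. Identify $1/\lambda_{\min}(Z)$ with the largest Rayleigh quotient of $Z^{-1}$.

The proof in Section 3 does without $Z$ and without stages 2 and 3. Of stage 1 it retains only the inequality $\sqrt\varrho\le\|T^*\mathbf v\|$ for one vector. It needs no square roots of matrices, Lagrange multipliers or optimality conditions. Eigenvalues enter only at the end of Theorem 4.1, to restate a convergence factor as a spectral equivalence. In exchange, the argument gives only the best constant, and not the minimizer or the full spectrum found in [14].

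The ingredients have precedents. Identity (2.2) is the usual formula for the symmetrized smoother, also used in [7]. The splitting (3.1) is the complementary decomposition associated with a contraction, as in de Branges and Rovnyak [3]. Step 2 is the classical stable decomposition argument; compare Lions [8], the two-grid upper bound in [6], and, for two orthogonal projections, the recent proof of Friedrichs angle duality in [1]. Absorbing a remainder into the constant being estimated is an old device, akin to the successive approximations in the proof of the open mapping theorem. The contribution of this note is its use in Step 1, where it gives the exact constant and replaces the inversion formula. We are not aware of an earlier proof of (4.2) along these lines.

## 6. Products of subspace corrections

Lemma 3.1 also gives the identity of Xu and Zikatanov [12] in finite dimensions. Other derivations can be found in [4, 5, 10, 11].

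For $i=1,\dots,L$, let $J_i$ and $M_i$ satisfy (2.1), and define $T_i$, $\widetilde M_i$ and $U_i$ as in Section 2.1.

**Theorem 6.1.** *Let $A$ be s.p.d., let each pair $J_i,M_i$ satisfy (2.1), and assume that $V=\sum_i\operatorname{Range}(J_i)$. Then $\|T_L\cdots T_1\|_A^2=1-1/\kappa$, where*

$$
\kappa=\sup_{\|\mathbf v\|_A=1}\ \ \min_{\sum_iJ_i\mathbf z_i=\mathbf v}\ \sum_{i=1}^L\Big\|\mathbf z_i+M_i^{-1}J_i^TA\sum_{j<i}J_j\mathbf z_j\Big\|_{\widetilde M_i}^2 .
$$

*Proof.* Put $F_i=T_L\cdots T_{i+1}$, with $F_L=I$, and let $T=F_0$. Let $U$ be the orthogonal direct sum of the $U_i$, and define $J:U\to V$ by $J\mathbf w=\sum_iF_iJ_i\mathbf w_i$. By (2.2) and a standard telescoping (cf. [2]),

$$
JJ^*=\sum_{i=1}^LF_i(I-T_iT_i^*)F_i^*=\sum_{i=1}^L\big(F_iF_i^*-F_{i-1}F_{i-1}^*\big)=I-TT^* .
$$

Given $\mathbf z\in U$, set

$$
\mathbf v_0=0,\qquad \mathbf v_i=\sum_{j\le i}J_j\mathbf z_j,\qquad \mathbf w_i=\mathbf z_i+M_i^{-1}J_i^TA\mathbf v_{i-1}.
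$$

The map $\mathbf z\mapsto\mathbf w$ is block unit triangular, hence a bijection of $U$. Moreover $\mathbf v_i=T_i\mathbf v_{i-1}+J_i\mathbf w_i$, so $J\mathbf w=\mathbf v_L=\sum_iJ_i\mathbf z_i$. In particular $J$ is onto, and Lemma 3.1 with $Q=I$ completes the proof. □

The customary form, with inner sums over $j>i$, results from applying Theorem 6.1 to the adjoint product $T_1^*\cdots T_L^*$, which has the same norm.
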